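# On the Instability of the True Flow Map under Per-Sample Adaptive Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanFlow learns a one-step sampler by regressing against a stop gradient target. In practice, each sample is weighted by $(|R|^2+c)^{-p}$, where $R$ is its residual. Nath et al. (2026) justified this heuristic for functional gradient descent with a single, global weight: $p\ge 1/2$ bounds the updates, and $p=1$ reaches a neighborhood of the true flow map under a growth condition. We determine how far this picture extends to per-sample weights and parametrized models. For training from scratch on Gaussian data with uniformly sampled times, the true flow map is a stable equilibrium of every linear or kernel model, for every $c>0$, if and only if $p\le 1/4$. Gaussian kernels attain this threshold in high dimension. Thus every exponent that bounds the updates can turn the solution into an unstable equilibrium, whatever the step size. For data arbitrarily close to Gaussian, the threshold drops to zero, and no smooth positive time density repairs it. Even with an exact teacher, every $p>0$ admits a one-parameter linear model that diverges. With uniform times, all of these models converge when the weight is global or absent.

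## 1 Introduction

Flow matching generates samples by integrating a learned ordinary differential equation, which takes many network evaluations (Lipman et al., 2023). Flow maps avoid this cost by learning the solution of the equation directly (Boffi et al., 2025). MeanFlow (Geng et al., 2025a) is a widely used way to train them. It relies on a stop gradient target and an adaptive loss weight, with exponent $p=1$ by default.

The stop gradient is now well understood when the model is an unconstrained function. Nath et al. (2026) and Shen et al. (2026) solved the resulting gradient flow in closed form and proved that it converges. Nath et al. also proposed an explanation for the adaptive weight. They showed that finite steps can diverge, and that normalizing by a power $p\ge1/2$ of the *integrated* squared residual bounds the steps.

Their theorem differs from implemented MeanFlow in three ways: it uses one weight for all samples, noiseless targets, and no shared parameters. They list the last two as open directions. We show that removing all three simplifications reverses the role of the weight. A per-sample weight changes how much different points of a trajectory count, and this can destroy the energy inequality behind their $L^2$ guarantees.

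**Contributions.**

1. **A sharp threshold.** On Gaussian data, the true flow map is stable for all models exactly when $p\le1/4$ (Theorem 1).
2. **Instability of a standard kernel.** The threshold is attained by Gaussian kernels. At $p=1$, the kernel $\exp(-|z-z'|^2/d)$ can have a mode that grows at a rate comparable to the fastest rate in the dynamics (Theorem 2).
3. **General data.** The upper limit $1/4$ persists for regular symmetric data. For slightly skewed data, every $p>0$ is unstable for some model, even if the time density is tuned to the data (Theorem 3).
4. **Global divergence.** For every $p>0$, distillation with a linear model can diverge, and it can imitate any vector field away from the solution (Theorem 4).

**Organization.** Section 2 recalls the objective. Section 3 states the results and explains the mechanism, and Section 4 compares them with earlier work. Appendix A collects standard facts and Appendix B contains the proofs.

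## 2 Background and preliminaries

**Flow matching.** Let $x_0\sim p_0=\mathcal N(0,I_d)$ and $x_1\sim p_{\rm data}$ be independent. Set
$$x_s=(1-s)x_0+sx_1,\qquad V=x_1-x_0,\qquad v(x,s)=\mathbb E[V\mid x_s=x].$$
We write $p_s$ for the density of $x_s$.

**Flow maps.** Let $\Delta=\{0\le s\le t\le1\}$. The true flow map $\Phi^\star(x,s,t)=x+(t-s)u^\star(x,s,t)$ transports $x$ along $v$ from time $s$ to time $t$. With $J=\nabla_x\Phi^\star$, it satisfies the Eulerian identity
$$\partial_s\Phi^\star+Jv=0.\tag{1}$$

**Learning flow maps from scratch.** A dot denotes the derivative along the interpolant, so $\dot u=\partial_su+(\nabla_xu)V$. Draw $(s,t)$ independently of $(x_0,x_1)$, and evaluate functions at $z=(x_s,s,t)$. The weighted MeanFlow loss is
$$\mathcal L(u)=\tfrac12\,\mathbb E\Big[\mathrm{sg}\big((|R|^2+c)^{-p}\big)\,\big|u-\mathrm{sg}(V+(t-s)\dot u)\big|^2\Big],\qquad R=u-V-(t-s)\dot u.\tag{2}$$
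Here $p\ge0$, $c>0$, and $\mathrm{sg}$ is the stop gradient operator. Each sample contributes to the gradient through
$$f(R)=\frac{R}{(|R|^2+c)^p},$$
which is a bounded function exactly when $p\ge1/2$.

**Comments on Equation (2).** Write $e=u-u^\star$ and $n=V-v$. By (1),
$$R=\mathcal Ae-\xi,\qquad \mathcal Ae=e-(t-s)\dot e,\qquad \xi=Jn.\tag{3}$$
The noise $\xi$ does not vanish at the solution. Near $u^\star$, it is therefore the noise that sets the weights.

In *distillation*, $V$ is replaced by the exact teacher $v$. The residual becomes
$$Ae=e-(t-s)\big(\partial_se+(\nabla_xe)v\big)=\mathbb E[R\mid z].$$

## 3 Theoretical analysis of adaptively weighted flow maps

Section 3.1 defines the dynamics and shows that a global weight is harmless. Section 3.2 establishes the threshold $1/4$. Section 3.3 shows that the positive result below this threshold extends neither to general data nor to global convergence.

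### 3.1 Setting

**Assumption 1 (Regularity of the data).** The data has a positive Schwartz density, and the trajectories of $v$ exist on all of $[0,1]$.

This assumption is in force throughout. Unless stated otherwise, $(s,t)$ is uniform on $\Delta$, which gives the sampling density $\rho=2p_s(x)$ of Nath et al. We write $\|e\|^2=\mathbb E|e(z)|^2$.

**Models.** A *model* is a family $u_\theta=u^\star+\Psi\theta$, with $\theta$ in a separable Hilbert space $\Theta$. We assume that $\Psi(z):\Theta\to\mathbb R^d$ is linear, and that $z\mapsto\Psi(z)$ is $C^1$ and bounded with bounded derivative. We also assume $\Psi\theta\not\equiv0$ for $\theta\ne0$. Every model contains the solution, so no failure below is due to approximation error.

**Gradient flow.** As in Nath et al., we use expected gradients. Training from scratch follows
$$\partial_\tau\theta=F(\theta):=-\mathbb E\big[\Psi^*f(\mathcal A\Psi\theta-\xi)\big].\tag{4}$$
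This is the functional gradient flow preconditioned by the kernel $K(z,z')=\Psi(z)\Psi(z')^*$. For distillation, the argument of $f$ is $A\Psi\theta$.

The linearization of (4) at the solution is $DF(0)=-M$, where
$$\langle\theta',M\theta\rangle=\mathbb E\big[e'\cdot Df(\xi)\,\mathcal Ae\big],\qquad e=\Psi\theta,\quad e'=\Psi\theta'.\tag{5}$$

**Stability.** We use the following two terms only when $F(0)=0$.

- We call $u^\star$ *stable* if $\langle\theta,M\theta\rangle\ge q\|\Psi\theta\|^2$ for some $q>0$ and all $\theta$. Then every linearized error tends to zero. If $\dim\Theta<\infty$, the flow (4) converges exponentially from a neighborhood of $0$.
- We call $u^\star$ *unstable* if $M$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$. Then there are arbitrarily small initializations from which $\|e_\tau\|$ grows to a fixed positive size under (4).

Lemma 1 in Appendix A proves these consequences. A smaller step size $\eta$ does not remove an instability, since $|1-\eta\lambda|>1$ for every $\eta>0$.

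The energy identity of Nath et al. gives the following baseline.

**Proposition 1.** *Replace the per-sample weight in (2) by the global weight $(\|Ae\|^2+c)^{-p}$. Then $\|e_\tau\|\to0$ for every $p\ge0$, every model and every initialization, both from scratch and in distillation.*

### 3.2 The stability threshold of the gradient flow dynamics

**Theorem 1.** *Let $p_{\rm data}$ be any nondegenerate Gaussian on $\mathbb R^d$, and train from scratch. Then $F(0)=0$ for every model. Moreover:*

1. *If $p\le1/4$, then $u^\star$ is stable for every model and every $c>0$.*
2. *If $p>1/4$ and $c$ is small enough, then $u^\star$ is unstable for some one-parameter model.*

The proof is in Appendix B.2. To see the mechanism, take $p_{\rm data}=\mathcal N(0,\sigma^2I)$ and set $\sigma_s^2=(1-s)^2+s^2\sigma^2$. Each coordinate of $\xi$ has variance
$$S(s,t)=\underbrace{\frac{\sigma_t^2}{\sigma_s^2}}_{\text{Jacobian}}\cdot\underbrace{\frac{\sigma^2}{\sigma_s^2}}_{\text{target noise}}.\tag{6}$$
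In high dimension, the weight is nearly proportional to $S^{-p}$. Integration by parts then shows that error is dissipated at a local rate proportional to
$$1-p\,(t-s)\,\partial_s\log S.$$
The minimum is $1-4p$. It is attained at $(s,t)=(0,1)$, the pair of times used for one-step generation.

Each factor in (6) contributes $2$ to the constant $4$. Suppose that $v$ replaces $V$ inside $\dot u$ only, which is an idealization of improved MeanFlow (Geng et al., 2025b). Then $R=Ae-n$, the Jacobian factor disappears, and the same proof gives Theorem 1 with $1/2$ in place of $1/4$.

The model in Theorem 1 is chosen adversarially. Our next result obtains the same threshold from the universal kernel
$$K(z,z')=\exp\Big(-\frac{|x-x'|^2}{2\ell_x^2}-\frac{(s-s')^2}{2\ell_s^2}-\frac{(t-t')^2}{2\ell_t^2}\Big)I_d,\qquad \ell_x^2=\frac d\gamma.\tag{7}$$

**Theorem 2.** *Let $p_{\rm data}=\mathcal N(0,\sigma^2I_d)$ with $0<\sigma<1$. Fix $c>0$, and train from scratch with the kernel (7).*

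1. *Let $p>1/4$. For every sufficiently large $\gamma$ and every $\ell_t>0$, $u^\star$ is unstable once $d$ and $\ell_s$ are large enough.*
2. *Let $p\ge1/2$. For every sufficiently large $\gamma$, there is $d_0$ such that $u^\star$ is unstable for all $d\ge d_0$ and all $\ell_s,\ell_t>0$.*
3. *Let $p=1$, let $\sigma$ be below an absolute constant, and let $K=\exp(-|z-z'|^2/d)I_d$. There is $\kappa>0$ such that, for all large $d$, $M$ has an eigenvalue with $\operatorname{Re}\lambda\le-\kappa\|M\|_{\rm op}<0$.*

The proof is in Appendix B.3. Rotational symmetry splits the dynamics into spherical harmonic components that evolve independently. Along a trajectory, the component of degree $m$ has profile close to $\sigma_s^me^{-\gamma\sigma_s^2/2}$. This is a bump in $s$, and its position is set by $m/\gamma$. The kernel thus supplies its own localized features, and one of them lies where the dissipation is negative.

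### 3.3 Instability and divergence beyond the Gaussian threshold

The constant $1/4$ comes from the linear interpolant, so it also appears for non-Gaussian data. Skewness can lower it to zero.

**Theorem 3.** *Train from scratch.*

1. *Suppose $p_{\rm data}$ is symmetric about its mean and $1/4<p<d/2$. If $c$ is small enough, then $u^\star$ is unstable for some one-parameter model.*
2. *For every $d\ge1$ and $p,c,\varepsilon>0$, there is a density satisfying Assumption 1 and $|p_{\rm data}/p_0-1|\le\varepsilon$ with the following property. For every law of $(s,t)$ that has a positive $C^1$ density near $(0,1)$, $u^\star$ is unstable for some one-parameter model.*

The proof is in Appendix B.4. With skewed noise, a robust loss can also move the equilibrium away from $u^\star$. Our models cancel this bias exactly, so the instability is a separate effect. The second part allows any fraction below one of the samples to lie on the diagonal $s=t$.

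**Comments on the three ingredients.** None of the three ingredients can be dropped from Theorem 2.

- With a global weight, Proposition 1 gives convergence.
- With an exact teacher, the linearization is $c^{-p}$ times the unweighted one, so $u^\star$ is stable.
- Without a preconditioner, the linearized equation is $\partial_\tau e=-\rho h\,Ae$ for a smooth positive $h(s,t)$. It converges by Theorem 1 of Nath et al.

Where local stability does hold, the basin of attraction can be arbitrarily small.

**Theorem 4.** *Let $d\ge2$ and $p,c,\varepsilon>0$.*

1. *Consider distillation on any data, or training from scratch on isotropic Gaussian data. There are a model $u^\star+\theta\psi$, with $\theta\in\mathbb R$ and $\sup|\psi|=1$, and a constant $\kappa>0$, such that*
$$|\theta_0|\ge\varepsilon\quad\Longrightarrow\quad|\theta_\tau|^{2p}\ge|\theta_0|^{2p}+2p\kappa\tau.$$
*Gradient descent with any constant step size also diverges from these initializations.*
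2. *Consider distillation. Let $B\subset\mathbb R^k\setminus\{0\}$ be a closed ball, and let $\mathcal V$ be any $C^1$ vector field on $\mathbb R^k$. There are a model with $\Theta=\mathbb R^k$ and a constant $\kappa>0$ such that $\|\kappa F-\mathcal V\|_{C^1(B)}\le\varepsilon$.*

The proof is in Appendix B.5. Rotating a feature quickly in two output coordinates increases its residual without changing $e\cdot Ae$. The adaptive weight then switches off any chosen range of time gaps.

Hyperbolic sinks and hyperbolic attracting cycles survive small $C^1$ perturbations. Weighted distillation of a realizable linear model can therefore have spurious attractors and limit cycles.

## 4 Related work

**Flow map training.** The closest work is Nath et al. (2026). Our results do not contradict their theorems; they show that these cannot be extended to the per-sample update with a general preconditioner. Our Lemma 2 is a matrix-weighted form of their integration by parts. Shen et al. (2026) prove stationarity and functional convergence for squared stop gradient losses. Wang et al. (2026) use the same integration by parts to obtain finite-sample bounds for a linear spline model with the unweighted update.

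**Target noise and robust losses.** The weight in (2) is from Geng et al. (2025a), and $p=1/2$ corresponds to the pseudo-Huber loss of Song and Dhariwal (2024). Lu and Wang (2026) study the Jacobian-amplified noise in (3) as a source of gradient variance. Here that noise changes the *expected* update through the weight, so a larger batch does not remove the effect.

**Temporal difference learning.** Proposition 1 parallels the convergence of on-policy linear temporal difference learning (Tsitsiklis and Van Roy, 1997). Off-policy sampling can break that convergence (Baird, 1995), as can externally chosen state weights (Chelu et al., 2022). The principle that reweighting can destabilize bootstrapping comes from this literature. In our setting the weights are generated by the training rule itself. The new results are the critical exponent, its attainment by a standard kernel, and the failure of time sampling to compensate.

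## 5 Conclusion

Global normalization and per-sample weighting behave differently once parameters are shared. With uniform times, the first preserves convergence of the gradient flow for every model. The second guarantees local stability on Gaussian data exactly up to $p=1/4$, and guarantees global convergence for no $p>0$ when $d\ge2$. No exponent gives the original MeanFlow objective both a bounded per-sample update and a stability guarantee for all models.

**Limitations and future directions.** These results concern expected gradients, and we report no experiments. They do not show that a particular network trained with Adam diverges. Theorem 2 is asymptotic in $d$, and the growth rates in its first two parts may be small. Theorems 3 and 4 use constructed features. Logit-normal time densities vanish at $(0,1)$ and are not covered. It would be useful to know which neural tangent kernels contain the unstable modes.

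## A Additional reminders

We use four standard facts.

- **(R1)** The trace of a trace class operator is the sum of its eigenvalues, counted with algebraic multiplicity (Lidskii's theorem; Simon, 2005, Chapter 3).
- **(R2)** If compact operators $T_j$ converge in norm to $T$, every nonzero eigenvalue of $T$ is a limit of eigenvalues of the $T_j$ (Kato, 1976, Section IV.3).
- **(R3)** On a set with nonempty interior, the functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the reproducing kernel Hilbert space of $e^{-|x-x'|^2/2}$ (Steinwart et al., 2006).
- **(R4)** Polynomials are spanned by the products $|x|^{2j}Y(x)$ with $Y$ homogeneous and harmonic. Harmonics of different degrees form inequivalent irreducible representations of $O(d)$ (see Stein and Weiss, 1971, Chapter IV).

**Regularity.** The joint density of $(x_s,V)$ is $p_0(x-sV)\,p_{\rm data}(x+(1-s)V)$. This density and its derivatives decay rapidly in $V$, locally uniformly in $(x,s)$. Hence $p_s$, $v$ and $\Phi^\star$ are smooth up to the endpoints. For the same reason, conditional expectations of continuous functions with locally uniform polynomial growth in $V$ are continuous in $(x,s,t)$.

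The function $f$ is odd, $Df$ is even and symmetric, and every derivative of $f$ of order at least one is bounded. Also $\|\mathcal A\Psi\|_{\rm op}\le C(1+|V|)$. We use (4) from scratch only for Gaussian data or compactly supported $\Psi$, so the expectation exists. It follows that $F$ is $C^1$ with Lipschitz derivative. The operator $M$ is an integral of operators of rank at most $d$ with integrable norm, so it is trace class.

**Lemma 1.** *Stability and instability have the consequences stated in Section 3.1.*

*Proof.* Suppose $u^\star$ is stable. Along $\partial_\tau\theta=-M\theta$ we have $\partial_\tau|\theta|^2\le-2q\|e\|^2$. So $\theta$ is bounded, and $\|e_\tau\|^2$ is integrable and Lipschitz in $\tau$. It therefore tends to zero. In finite dimension, $\|e\|^2\ge C^{-1}|\theta|^2$ and $F(\theta)=-M\theta+O(|\theta|^2)$, which gives local exponential convergence.

For instability we use the Lyapunov–Perron argument. Choose $0<\beta<-\operatorname{Re}\lambda$ so that the compact operator $-M$ has no spectrum with real part $\beta$. Let $P_+$ and $P_-$ be its spectral projections to the right and left of this line. Put $N(\theta)=F(\theta)+M\theta$. For a small nonzero $a$ in the range of $P_+$, consider
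$$\theta_\tau=e^{-\tau M}a-\int_\tau^0e^{-(\tau-r)M}P_+N(\theta_r)\,dr+\int_{-\infty}^\tau e^{-(\tau-r)M}P_-N(\theta_r)\,dr .$$
Use the norm $\sup_{\tau\le0}e^{-\beta\tau}|\theta_\tau|$. The two integral operators are bounded in this norm, and $N$ has Lipschitz constant $O(|a|)$ on a ball of radius $O(|a|)$. So the right side is a contraction on such a ball.

Its fixed point solves (4), tends to $0$ as $\tau\to-\infty$, and has $P_+\theta_0=a\neq0$. Starting far back on this trajectory gives arbitrarily small initializations that reach the error $\|\Psi\theta_0\|>0$. ∎

## B Main proofs

### B.1 The energy identity

**Lemma 2.** *Let $e$ be $C^1$ and bounded with bounded derivative. Suppose $(s,t)$ has a positive $C^1$ density $\omega$ near the closure of the set of times where $e$ is nonzero. Let $G(x,V,s,t)$ be a symmetric $C^1$ matrix such that $G$ and $\dot G$ are bounded by a polynomial in $|V|$ on the support of $e$. Then*
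$$\mathbb E[e\cdot G\mathcal Ae]=\tfrac12\mathbb E[e\cdot Qe]+\tfrac12\int_0^1t\,\omega(0,t)\,\mathbb E[e\cdot Ge\mid s=0,t]\,dt,\tag{8}$$
*where*
$$Q(z)=\mathbb E\big[G+(t-s)(\dot G+G\,\partial_s\log\omega)\mid z\big].$$

*Proof.* Fix $x_0,x_1,t$ and put $g=e\cdot Ge$. Since $G$ is symmetric,
$$e\cdot G\mathcal Ae=g-\tfrac12(t-s)\dot g+\tfrac12(t-s)\,e\cdot\dot Ge.$$
Integration by parts gives
$$-\int_0^t\omega(t-s)\dot g\,ds=t\,\omega(0,t)\,g|_{s=0}+\int_0^t\big((t-s)\partial_s\omega-\omega\big)g\,ds.$$
Combine the two identities, integrate over $t$, and take expectations. ∎

**Proof of Proposition 1.** For both kinds of target, the dynamics are $\partial_\tau\theta=-w(\theta)M_0\theta$, where $w$ is the global weight and $M_0=\mathbb E[\Psi^*\mathcal A\Psi]$. Lemma 2 with $G=I$ gives $\langle\theta,M_0\theta\rangle\ge\frac12\|e\|^2$. Hence $|\theta|$ is nonincreasing, and $w$ stays between two positive constants. As in Lemma 1, $\|e_\tau\|^2$ is integrable and Lipschitz, so it tends to zero. ∎

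### B.2 Proof of Theorem 1

After a rotation, the data covariance is diagonal with entries $\sigma_i^2$. Put $\sigma_{i,s}^2=(1-s)^2+s^2\sigma_i^2$. Given $s$, the Gaussian vector $n$ is centered and independent of $x_s$. Its coordinates are independent, with variances
$$1+\sigma_i^2-\frac{(s\sigma_i^2-(1-s))^2}{\sigma_{i,s}^2}=\frac{\sigma_i^2}{\sigma_{i,s}^2}.$$
Also $\nabla_xv=\operatorname{diag}(\partial_s\log\sigma_{i,s})$, so $J=\operatorname{diag}(\sigma_{i,t}/\sigma_{i,s})$. Thus, given $z$,
$$\xi\sim\mathcal N(0,\operatorname{diag}S_i),\qquad S_i=\sigma_i^2\sigma_{i,t}^2/\sigma_{i,s}^4.$$
Since $f$ is odd, $F(0)=0$.

Next, $\mathcal Ae=Ae-(t-s)(\nabla_xe)n$. The second term drops out of (5), because $Df(Jn)$ is even in $n$. With $H(s,t)=\mathbb E[Df(\xi)\mid s,t]$, we obtain
$$\langle\theta',M\theta\rangle=\mathbb E[e'\cdot HAe]=\mathbb E[e'\cdot H\mathcal Ae].\tag{9}$$
Flipping the signs of single coordinates shows that $H$ is diagonal. Let $Z\sim\mathcal N(0,I_d)$ and $W=\sum_jS_jZ_j^2$. Gaussian integration by parts gives
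$$H_i=\mathbb E[\xi_if_i(\xi)]/S_i=\mathbb E\big[Z_i^2(W+c)^{-p}\big]>0.\tag{10}$$
Moreover,
$$(t-s)\,\partial_s\log S_j=4(t-s)\frac{(1-s)-s\sigma_j^2}{\sigma_{j,s}^2}\le\frac{4(1-s)^2}{\sigma_{j,s}^2}\le4,$$
with equality at $(0,1)$. Apply Lemma 2 with $G=H$. The matrix $Q$ is diagonal, and
$$Q_i=H_i+(t-s)\partial_sH_i\ \ge\ \mathbb E\Big[Z_i^2\,\frac{(1-4p)W+c}{(W+c)^{p+1}}\Big],\tag{11}$$
again with equality at $(0,1)$.

**The case $p\le1/4$.** The right side of (11) is positive and continuous on the compact set $\Delta$. The boundary term in (8) is nonnegative. Hence $u^\star$ is stable.

**The case $p>1/4$.** Work at $(0,1)$, and let $\pi_c$ be the law of $Z$ reweighted by $Z_1^2(W+c)^{-p}/H_1$. Then
$$Q_1/H_1=1-4p\,\mathbb E_{\pi_c}\big[W/(W+c)\big].$$
If $2p<d+2$, then $\mathbb E[Z_1^2W^{-p}]$ is finite. Monotone convergence gives $Q_1/H_1\to1-4p<0$ as $c\downarrow0$.

If $2p\ge d+2$, then $H_1\to\infty$, and the divergence comes only from $Z$ near $0$. Hence $\mathbb E_{\pi_c}|Z|^2\to0$. Gaussian integration by parts gives
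$$\mathbb E_{\pi_c}|Z|^2=d+2-2p\,\mathbb E_{\pi_c}\big[W/(W+c)\big],$$
so $Q_1/H_1\to1-2(d+2)<0$.

In both cases, for small $c$, $Q_1$ is negative on an open subset of the interior of $\Delta$. Let $\psi$ be a nonzero smooth compactly supported function with times in this subset, pointing along the first coordinate vector $\mathbf e_1$. For the model $u^\star+\theta\psi$, equation (8) gives $M=\frac12\mathbb E[Q_1|\psi|^2]<0$. ∎

### B.3 Proof of Theorem 2

Take $\Theta$ to be the reproducing kernel Hilbert space of (7). Here $v=(\partial_s\log\sigma_s)x$. By (10), $H=h_dI$, where
$$h_d=\mathbb E\big[(S\chi^2_{d+2}+c)^{-p}\big]$$
and $S$ is given by (6). The function $S$ is bounded above and away from zero. Also $\chi^2_{d+2}/d\to1$ in probability, and each of its inverse moments stays bounded as $d\to\infty$. Therefore
$$d^ph_d\to S^{-p}\quad\text{uniformly on }\Delta.\tag{12}$$

**Step 1: an invariant subspace.** Fix an integer $m\ge0$, and let $d\ge\max(m,2)$. Let $Y(x)$ be the product of the first $m$ coordinates of $x$. This polynomial is harmonic. Put $\nu=m+d/2$ and
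$$\Lambda_j(y)=\frac{e^{-y/2}y^j}{\sqrt{4^jj!\,(\nu)_j}},\qquad(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1).$$
In the inner product that (R3) induces on polynomials, the adjoint of multiplication by $|x|^2$ is the Laplacian. The Laplacian maps $|x|^{2j}Y$ to $4j(\nu+j-1)|x|^{2j-2}Y$. By induction, the functions $Y(x/\ell_x)\Lambda_j(|x|^2/\ell_x^2)$ are orthonormal.

Let $\Theta_m$ be the closed span of their products with $g(s,t)\mathbf e_1$, where $g$ ranges over the Hilbert space of the time kernel. By (R4) and Schur's lemma, $\Theta_m^\perp$ is spanned by two kinds of functions: those in other output coordinates, and analogous products whose harmonic factor is orthogonal to $Y$ on the sphere.

For $e\in\Theta_m$, the function $Ae$ is $Y\mathbf e_1$ times a function of $(|x|,s,t)$. Since $x_s$ is isotropic, (9) vanishes for $e'\in\Theta_m^\perp$. So $M$ preserves $\Theta_m$.

**Step 2: a formula for the restriction.** Let $\mathsf E$ be the space of square-summable sequences indexed by $j\ge0$, with first basis vector $\delta_0$. The one-dimensional Gaussian kernel has the feature map
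$$k_\ell(s)=\Big(e^{-s^2/2\ell^2}(s/\ell)^j/\sqrt{j!}\Big)_{j\ge0}\in\mathsf E.$$
It satisfies $|k_\ell|=1$, $|k_\ell'|=1/\ell$ and $k_\ell(0)=\delta_0$.

Write $x=\sigma_sZ$, so that $Z$ is constant along the trajectories of $v$. We have $\mathbb EY(Z)^2=1$, and reweighting by $Y(Z)^2$ turns the law of $|Z|^2$ into $\chi^2_{d+2m}$. Let $r\sim\chi^2_{d+2m}/d$ and define
$$B_d(s)=\sigma_s^m\big(\Lambda_j(\gamma\sigma_s^2r)\big)_{j\ge0},\qquad \Xi=B_d(s)\otimes k_{\ell_s}(s)\otimes k_{\ell_t}(t).$$
The bases above identify $\Theta_m$ isometrically with $\mathsf E^{\otimes3}$. Equation (9) becomes
$$\widehat M:=\tfrac12d^p(d/\gamma)^m\,M|_{\Theta_m}=\mathbb E_r\int_\Delta d^ph_d\;\Xi\,\big(\Xi-(t-s)\partial_s\Xi\big)^*\,ds\,dt.\tag{13}$$
It suffices to find an eigenvalue of $\widehat M$ with negative real part.

**Step 3: the limit $d\to\infty$.** For $j\ge1$ we have $4^jj!(\nu)_j\ge\nu\,4^j(j!)^2\ge\nu\,(2j)!$. Also $y\Lambda_j'=(j-y/2)\Lambda_j$. Comparing with the mass and variance of a Poisson law gives
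$$\sum_{j\ge1}\Lambda_j(y)^2\le\frac1\nu,\qquad\sum_{j\ge1}\big(y\Lambda_j'(y)\big)^2\le\frac y{4\nu}.$$
The component $j=0$ of $B_d$ and its $s$-derivative are Lipschitz in $r\ge0$, uniformly in $s$, and $\mathbb E(r-1)^2\to0$. So, for fixed $m$ and $\gamma$,
$$\mathbb E_r\|B_d-\beta\delta_0\|^2_{C^1([0,1];\mathsf E)}\to0,\qquad\beta(s)=\sigma_s^me^{-\gamma\sigma_s^2/2}.\tag{14}$$
Define
$$P(t)=\int_0^tS^{-p}\Big(\beta^2-\tfrac12(t-s)(\beta^2)'\Big)ds.\tag{15}$$
Equations (12)–(14) have two consequences.

**(a)** Since $|\Xi|=|B_d|$, we have
$$\operatorname{tr}\widehat M=\mathbb E_r\int_\Delta d^ph_d\Big(|B_d|^2-\tfrac12(t-s)\partial_s|B_d|^2\Big)ds\,dt\ \longrightarrow\ \int_0^1P(t)\,dt.$$
The trace does not depend on $\ell_s$ or $\ell_t$. If $\int P<0$, then (R1) gives instability for all large $d$, simultaneously for all time bandwidths.

**(b)** As $d,\ell_s\to\infty$, the operator $\widehat M$ converges in norm to $\delta_0\delta_0^*\otimes\delta_0\delta_0^*\otimes T$, where
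$$T=\int_0^1P(t)\,k_{\ell_t}(t)k_{\ell_t}(t)^*\,dt.$$
The operator $T$ is compact and self-adjoint. The functions $t\mapsto\langle a,k_{\ell_t}(t)\rangle$ are dense in $C[0,1]$, by the Weierstrass theorem. If $P(1)<0$, the quadratic form of $T$ therefore takes a negative value, so $T$ has a negative eigenvalue. Then (R2) gives instability for large $d$ and $\ell_s$.

**Step 4: choosing the degree.** Put $q(s,t)=S^{-p}\big(1-p(t-s)\partial_s\log S\big)$. Integrating (15) by parts gives
$$2P(t)=t\,S(0,t)^{-p}\beta(0)^2+\int_0^tq(s,t)\beta(s)^2\,ds.$$
Take $s_0>0$ small enough that $\sigma^2<\sigma_{s_0}^2<1$. The convex function $s\mapsto\sigma_s^2$ takes this value only once on $[0,1]$. Set $m=\lfloor\gamma\sigma_{s_0}^2\rfloor$.

Up to factors bounded above and below uniformly in $\gamma$, the function $\beta^2$ equals $e^{\gamma U}$, where $U(s)=\sigma_{s_0}^2\log\sigma_s^2-\sigma_s^2$. The unique maximizer of $U$ is $s_0$. As $\gamma\to\infty$, the probability density $\beta^2/\int\beta^2$ therefore concentrates at $s_0$, and its value at $0$ tends to zero. Hence
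$$\frac{2P(1)}{\int\beta^2}\to q(s_0,1),\qquad\frac{2\int P}{\int\beta^2}\to\int_{s_0}^1q(s_0,t)\,dt.\tag{16}$$
Both limits are continuous in $s_0$, and
$$q(0,t)=(\sigma\sigma_t)^{-2p}(1-4pt).$$

If $p>1/4$, then $q(0,1)<0$. For small $s_0$, the first limit in (16) is negative, and (b) proves part 1.

If $p\ge1/2$, then
$$\int_0^1\sigma_t^{-2p}(1-4pt)\,dt\le\int_0^{1/2}\big(\sigma_t^{-2p}-\sigma_{1-t}^{-2p}\big)(1-2t)\,dt<0,$$
because $\sigma_t^2-\sigma_{1-t}^2=(1-\sigma^2)(1-2t)$. For small $s_0$, the second limit in (16) is negative, and (a) proves part 2.

**Step 5: the kernel $\exp(-|z-z'|^2/d)$.** Take $p=1$, $\gamma=2$ and $m=0$. All three bandwidths equal $\sqrt{d/2}$. So $\widehat M$ converges in norm to $\int P$ times a rank-one projection.

Write $P(t)=\sigma^{-2}\sigma_t^{-2}\widetilde P_\sigma(t)$. By (15), $\widetilde P_\sigma(t)$ is continuous in $(\sigma,t)\in[0,1]^2$. As $\sigma\to0$, the probability density proportional to $\sigma_t^{-2}$ concentrates at $t=1$. It is therefore enough to check that $\widetilde P_0(1)<0$. Substituting $y=1-s$ and integrating by parts,
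$$\widetilde P_0(1)=\int_0^1y^4(1-2y^2)e^{-2y^2}dy=\frac{e^{-2}}2\Big(1-3\int_0^1y^4e^{2(1-y^2)}dy\Big).$$
Using $e^a\ge1+a+a^2/2$ for $a\ge0$, the last integral is at least $\frac15+\frac4{35}+\frac{16}{315}=\frac{23}{63}>\frac13$. Thus $\int P<0$ for small $\sigma$.

By (R2), $M$ has an eigenvalue with real part at most $d^{-1}\int P$ for all large $d$. Finally, (9) and (12) give
$$\|M\|_{\rm op}\le\sup_\Delta h_d\cdot\mathbb E\Big[1+\frac{1+|v|}{\sqrt{d/2}}\Big]=O(1/d).$$
This proves part 3. ∎

### B.4 Proof of Theorem 3

Throughout this section, $Q$ is the matrix of Lemma 2 for $G=Df(\xi)$.

**Step 1: one negative direction suffices.** Suppose $a\cdot Q(x,0,1)a<0$ for some $x$ and $a$. By continuity, $a\cdot Qa<0$ on a small open set $O$ in the interior of $\mathbb R^d\times\Delta$, close to $(x,0,1)$.

Choose a nonzero scalar $\psi\in C_c^\infty(O)$ satisfying the single linear constraint $\mathbb E[\psi\,a\cdot f(\xi)]=0$. For the model $u^\star+\theta\psi a$, we get $F(0)=0$. Equations (5) and (8) give $M<0$.

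**Step 2: the noise at the corner.** Let $\bar x$ and $\Sigma$ be the mean and covariance of the data. Given $x_s=x$, the density of $x_1$ is proportional to
$$p_{\rm data}(x_1)\exp\Big(\frac{2s\,x\cdot x_1-s^2|x_1|^2}{2(1-s)^2}\Big).$$
Its mean is $\bar x+s\Sigma x+O(s^2)$, and $v=(\mathbb E[x_1\mid x_s=x]-x)/(1-s)$. At $s=0$, this gives
$$v=\bar x-x,\qquad\nabla_xv=-I,\qquad\partial_sv=\Sigma x+v,\qquad n=x_1-\bar x.$$
Hence $\dot n=-\partial_sv-(\nabla_xv)V=n-\Sigma x$. Differentiating (1) in $x$ gives $\dot J=-J\nabla_xv+(n\cdot\nabla_x)J$. At $(x,0,1)$ we obtain
$$\dot\xi=2\xi+\nabla_x^2\Phi^\star[n,n]-J\Sigma x,\qquad Q=\mathbb E\big[(1+\partial_s\log\omega)Df(\xi)+D^2f(\xi)[\dot\xi]\big],\tag{17}$$
where the expectation is over $x_1\sim p_{\rm data}$.

**Step 3: symmetric data.** Here $\omega$ is constant. The last two terms of $\dot\xi$ are even in $n$, while $D^2f(Jn)$ is odd. Their contribution to (17) vanishes, so
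$$\operatorname{tr}Q=\mathbb E\big[(\operatorname{div}f)(\xi)+2\,\xi\cdot\nabla(\operatorname{div}f)(\xi)\big].$$
The integrand is at most $C|\xi|^{-2p}$ in absolute value, uniformly in $c$. This bound is integrable, since $J$ is invertible, $n$ has a bounded density, and $2p<d$. By dominated convergence, as $c\downarrow0$,
$$\operatorname{tr}Q\to(1-4p)(d-2p)\,\mathbb E|\xi|^{-2p}<0.$$
Step 1 now proves part 1.

**Step 4: skewed data.** We may assume $\varepsilon<1$. Let $\varphi$ be the standard normal density on $\mathbb R$, let $Z'\sim\mathcal N(0,I_{d-1})$, and set
$$\zeta(y)=y^2\,\mathbb E\big[\partial_1^2f_1(y,Z')\big].$$
This function is odd and bounded by $Cy^2$. As $y\to0$,
$$\zeta(y)/y^3\to-6p\,\mathbb E(|Z'|^2+c)^{-p-1}\ne0.$$
So $1,y,\zeta$ are linearly independent on $(0,1)$. Choose $b_0\in C_c^\infty(0,1)$ with
$$\int b_0=\int yb_0=0,\qquad\int\zeta b_0\ne0,\qquad|b_0|\le\varepsilon\varphi/2.$$
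Choose an odd $b_1\in C_c^\infty(-1,1)$ with $b_1'(0)=1$ and $\int_0^1b_1=\int_0^1yb_1=0$. Define
$$\mu(y)=\varphi(y)+b_0(y)+\delta\sum_{j\ge3}(-1)^j\varphi(j)\,b_1\big(j^2(y-j)\big).$$
The bumps have disjoint supports, and $\varphi(j)\le2\varphi(y)$ on the support of the $j$th one. For small $\delta>0$, $\mu$ is a centered Schwartz probability density with
$$|\mu/\varphi-1|\le\varepsilon,\qquad\Gamma:=\int\zeta\mu\ne0.$$
Take $p_{\rm data}=\mu\otimes\mathcal N(0,I_{d-1})$. This choice does not depend on the time law.

The flow acts on each coordinate separately. By the one-dimensional continuity equation it preserves quantiles, so Assumption 1 holds. In particular, $\Phi^\star(\cdot,0,1)$ is the identity in coordinates $2,\dots,d$. In the first coordinate it is the increasing map $T$ that sends $\varphi$ to $\mu$.

At each integer $j\ge3$, $\mu$ and $\varphi$ have the same value and the same distribution function. From $\mu(T)T'=\varphi$ we get
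$$T(j)=j,\qquad T'(j)=1,\qquad T''(j)=-(-1)^j\delta j^2.$$
At $x=j\mathbf e_1$ we thus have $J=I$ and $\xi\sim p_{\rm data}$. Equation (17) gives
$$Q_{11}(j\mathbf e_1,0,1)=-(-1)^j\delta\,\Gamma j^2+O(j).$$
The time law contributes only a term that does not depend on $j$. The right side is negative for large $j$ of the appropriate parity, and Step 1 proves part 2. ∎

### B.5 Proof of Theorem 4

The gap $y=t-s$ has density $2(1-y)$. For scalar functions $g$ and $\alpha$, consider the error
$$e=g(y)\,(\cos\alpha(y),\sin\alpha(y),0,\dots,0).$$
Then $\mathcal Ae=Ae=e+ye'$, and
$$e\cdot Ae=g\,(g+yg'),\qquad|Ae|^2=(g+yg')^2+(yg\alpha')^2.\tag{18}$$
The phase $\alpha$ appears only in the second expression.

**Part 1.** Given $z$, the noise is $\mathcal N(0,SI)$ with $0\le S\le\bar S<\infty$. Distillation is the case $S=0$. Use the representation
$$(a+c)^{-p}=\frac1{\Gamma(p)}\int_0^\infty\lambda^{p-1}e^{-\lambda(a+c)}d\lambda.$$
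A Gaussian integral then gives $\mathbb Ef(b-\xi)=w_S(b)\,b$, where
$$w_S(b)=\frac1{\Gamma(p)}\int_0^\infty\frac{\lambda^{p-1}e^{-c\lambda}}{(1+2\lambda S)^{d/2+1}}\exp\Big(-\frac{\lambda|b|^2}{1+2\lambda S}\Big)d\lambda.$$
Uniformly in $S$,
$$C^{-1}(1+|b|^2)^{-p}\le w_S(b)\le C(1+|b|^2)^{-p}.\tag{19}$$
For the lower bound, restrict the integral to $\lambda\le(1+|b|^2)^{-1}$. For the upper bound, use $\lambda/(1+2\lambda S)\ge\min(\lambda,1)/(1+2\bar S)$.

Let $\psi$ have amplitude $g=\exp(-4y)$ and phase derivative $\alpha'=N\chi$. Here $\chi$ is smooth, equals $1$ on $[0,1/4]$, and vanishes on $[1/2,1]$. By (18),
$$\frac{F(\theta)}\theta=\mathbb E\big[w_S(\theta A\psi)\,(4y-1)\exp(-8y)\big].$$
The integrand is nonnegative for $y\ge1/4$. For $y\ge1/2$, we have $|A\psi|\le1$. So, for $|\theta|\ge\varepsilon$, (19) yields
$$\frac{F(\theta)}\theta\ge|\theta|^{-2p}\Big(2\kappa-2C\int_0^{1/4}|A\psi|^{-2p}dy\Big),$$
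with $\kappa>0$ independent of $N$ and $\theta$.

On $[0,1/4]$, we have $|A\psi|^2\ge\exp(-2)\big((1-4y)^2+N^2y^2\big)$. This is bounded below for $N\ge1$, and tends to infinity for $y>0$. The integral therefore tends to zero as $N\to\infty$. For large $N$,
$$F(\theta)/\theta\ge\kappa|\theta|^{-2p}\qquad\text{whenever }|\theta|\ge\varepsilon.$$
Integrating gives the stated bound. For gradient descent, $|\theta_{j+1}|\ge|\theta_j|+\eta\kappa|\theta_j|^{1-2p}$, which forces $|\theta_j|\to\infty$.

**Part 2.** Let $f_0(r)=r(r^2+c)^{-p}$ for $r\in\mathbb R$.

*Approximation by a network.* We follow the argument of Leshno et al. (1993). All odd derivatives of $f_0$ at zero are nonzero, since $p>0$. Differentiating $f_0(b\cdot\theta)$ in $b$ at $b=0$ shows that the closed span of these functions in $C^1(B)$ contains every monomial of odd degree.

Odd polynomials are dense in $C^1(B)$. Indeed, $B$ and $-B$ are disjoint, so we can extend a function oddly, approximate it by a polynomial, and take the odd part. Hence there are finitely many $a_i,b_i\in\mathbb R^k$ with
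$$\Big\|\mathcal V+\sum_ia_if_0(b_i\cdot\theta)\Big\|_{C^1(B)}\le\varepsilon/3.\tag{20}$$

The cone $\mathcal C=\{a:a\cdot\theta>0\text{ for all }\theta\in B\}$ is nonempty, open and convex. Every vector is a difference of two of its elements, and $f_0$ is odd. After doubling the number of terms, we may therefore assume that every $a_i$ lies in $\mathcal C$.

*The features.* Choose distinct $y_i\in(0,1)$. Choose a smooth curve $a:[0,1]\to\mathcal C$ whose values span $\mathbb R^k$ and which, with $b=a+ya'$, satisfies
$$2(1-y_i)\,a(y_i)=a_i,\qquad b(y_i)=b_i.$$
Such a curve is obtained by gluing short affine pieces with a partition of unity. Let $I_h=\bigcup_i[y_i,y_i+h]$. For small $h$, the vector field
$$\frac1h\int_{I_h}2(1-y)\,a\,f_0(b\cdot\theta)\,dy\tag{21}$$
is within $\varepsilon/3$ of the sum in (20), in $C^1(B)$. Fix such an $h$.

Let $\chi\ge0$ be smooth and vanish exactly on $I_h$. Define $\Psi\theta$ by the amplitude $g=a\cdot\theta$ and the phase derivative $\alpha'=N\chi$. The computation behind (18) gives
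$$F(\theta)=-\int_0^12(1-y)\,a\,(b\cdot\theta)\,w_N\,dy,\qquad w_N=\big((b\cdot\theta)^2+N^2y^2\chi^2(a\cdot\theta)^2+c\big)^{-p}.$$
By compactness, $a\cdot\theta\ge\delta>0$ on $[0,1]\times B$. It follows that
$$w_N+|\nabla_\theta w_N|\le C\,(N^2y^2\chi^2\delta^2+c)^{-p},$$
with $C$ independent of $N$. By dominated convergence, the integral over the complement of $I_h$ tends to zero in $C^1(B)$ as $N\to\infty$. The contribution of $I_h$ to $-F/h$ is exactly (21). Taking $\kappa=1/h$ and $N$ large completes the proof. ∎
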